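# Short lists with short prefix-free programs – quadratic size is not enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** For standard plain machines, Bauwens, Makhlin, Vereshchagin and Zimand showed how to compute, from an $n$-bit string, a list of size $O(n^2)$ containing a program for it that is within an additive constant of the shortest. Teutsch and Zimand obtained lists of polynomial size in polynomial time. We study the same problem for prefix-free machines, where quadratic size turns out to be impossible. For every optimal prefix-free machine, such computable lists have worst-case size $\omega(n^2\log n)$, and size $\Omega(n^2\log n\cdot\log\log^* n)$ for infinitely many $n$. For standard prefix-free machines, we construct computable lists that match the last bound up to a factor $O((\log^{**}n)^2)$, and polynomial-time lists of size $O(n^{6+\delta})$ for every $\delta>0$.

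## 1 Introduction

No algorithm finds a shortest program for a given string $x$, but an algorithm can narrow the search to a few candidates. Let $n=|x|$. Bauwens, Makhlin, Vereshchagin and Zimand [BMVZ13] compute a list of $O(n^2)$ strings, one of which is a program for $x$ of minimal length up to $O(1)$. They also prove that size $\Omega(n^2)$ is necessary. Teutsch [Teu14] computes such a list, of size $O(n^{7+\delta})$, in polynomial time. Zimand [Zim14] gives a short proof that reduces the size to $O(n^{6+\delta})$.

These theorems concern plain machines. The other usual convention, due to Levin and Chaitin, requires programs to be self-delimiting. The difference does not matter if an overhead of $O(\log n)$ bits is allowed, because a program can be preceded by its length. However, the point of [Teu14] and [Zim14] is constant overhead, and to our knowledge this case has not been treated for self-delimiting programs. We show that the quadratic bound fails for them, while the polynomial-time theorem survives.

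**Theorem 1.** *Let $U$ be an optimal prefix-free machine and $f$ a list approximator for $U$. Let $\mathrm{size}_f(n)$ be the least $D$ such that at least $2^{n/2}$ strings $x$ of length $n$ satisfy $|f(x)|\le D$. Then:*

*(a) $\mathrm{size}_f(n)/(n^2\log n)\to\infty$.*

*(b) There is $\gamma>0$ such that $\mathrm{size}_f(n)\ge\gamma\, n^2\log n\cdot\log\log^* n$ for infinitely many $n$.*

**Theorem 2.** *Let $U$ be a standard prefix-free machine. Then:*

*(a) $U$ has a list approximator with lists of size $O\big(n^2\log n\cdot\log\log^* n\cdot(\log^{**}n)^2\big)$.*

*(b) For every $\delta>0$, $U$ has a polynomial-time list approximator with lists of size $O(n^{6+\delta})$.*

The terms have the following meaning. A machine $U$ is *prefix-free* if no string in its domain is a proper prefix of another. We write $K_U(x)$ for the length of a shortest $p$ with $U(p)=x$. Such a machine is *optimal* if $K_U\le K_V+O(1)$ for every prefix-free $V$. It is *standard* if every prefix-free $V$ has a polynomial-time translator $\mathrm{tr}$, with $|\mathrm{tr}(p)|\le|p|+O(1)$ and with $U(\mathrm{tr}(p))=V(p)$ whenever $V(p)$ is defined. The usual universal prefix-free machine is standard, and standard machines are optimal.

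A *list approximator* for $U$ is a total computable function $f$ from strings to finite sets of strings such that, for some constant $c$, every $f(x)$ contains a $p$ with $U(p)=x$ and $|p|\le K_U(x)+c$. Logarithms are binary. The number of applications of $\log$ needed to bring $n$ to at most $1$ is $\log^* n$. The number of applications of $\log^*$ needed for this is $\log^{**}n$.

For a standard prefix-free machine, then, list size
$$n^2\log n\cdot(\log\log^* n)^{1+o(1)}$$
is achievable, and size $o(n^2\log n\cdot\log\log^* n)$ is not. The lower bounds apply to all but $2^{n/2}$ strings of each length concerned. As for plain machines, the best exponent achievable in polynomial time is left open.

**Proof overview.** A prefix-free program of length $k$ occupies a dyadic interval of length $2^{-k}$, and programs of all lengths share the unit interval. A few long programs, if they are scattered, leave no room for short ones. So if the programs of length $k$ have total measure $w$, they must be packed into a region of measure $O(w)$.

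The list is computed without knowing $w$. Roughly speaking, it must therefore offer $\Omega(n)$ candidates for each of $\Omega(n)$ lengths $k$ and each of $\Omega(\log n)$ orders of magnitude of $w$. If it does not, an adversary can fragment the space, working from long programs to short ones. The packing problem arises a second time between lengths that are exponentially far apart. There are $\Theta(\log^* n)$ such ranges of lengths, and they contribute the factor $\log\log^* n$.

For the upper bound, we prepare a region for each order of magnitude. The regions overlap, but they are pairwise independent, so each loses only a small part to the others. Inside a region we use greedy on-line matching in an expander, which tolerates the lost part.

Several ingredients come from earlier work. On-line matching was introduced in this area in [MRS11]. The passage from lists to a game follows [BMVZ13], and a different allocation game with restricted codewords appears in [ARS10]. Fragmenting memory with requests of increasing size goes back to Robson [Rob71]. Trapping neighborhoods in a random set is the idea behind degree lower bounds for dispersers [RT00]. We need one trap that works in very many situations, and we obtain it by the planting argument used for the spread lemma [ALWZ21, MNSZ22]. The treatment of discarded requests in the upper bound is that of [Zim14].

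We use three classical facts about prefix complexity: the Kraft–Chaitin theorem, the coding theorem and the chain rule (see [DH10]).

## 2 The proof of the lower bound

We identify a string with the set of its infinite binary extensions, and a set of strings with the union of these sets. The uniform measure is denoted by $\mu$. Two strings are disjoint exactly when neither is a prefix of the other.

Fix $U$ and $f$ as in Theorem 1. Two players, Requester and Matcher, play the following game.

- Requester makes a *request* $(x,k)$, where $x$ has not been requested before. Its *cost* is $2^{-k}$.
- Matcher must *answer* with some $p\in f(x)$ that has length at most $k$ and is disjoint from all earlier answers.

Requester wins when Matcher has no legal answer. The cost of a strategy is the largest total cost of a play. All our strategies are finite trees.

**Lemma 3.** *There is $\epsilon>0$ such that Requester has no winning strategy of cost at most $\epsilon$.*

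*Proof.* Suppose otherwise. For every $j\ge1$, we can find by exhaustive search a winning strategy of cost at most $4^{-j}$. Play it against the following Matcher: on request $(x,k)$, wait until some $p\in f(x)$ with $|p|\le k$ and $U(p)=x$ is found, and answer $p$. Such answers are legal because $U$ is prefix-free. So, for every $j$, some request in the $j$-th play is never answered.

For each request $(x,k)$ made in the $j$-th play, enumerate the pair $(x,k-j)$. Over all plays, the sum of $2^{-(k-j)}$ is at most $\sum_j 2^j4^{-j}=1$. By the Kraft–Chaitin theorem and optimality, $K_U(x)\le k-j+O(1)$, with a constant independent of $j$. For large $j$, we get $K_U(x)+c\le k$ for every request of the $j$-th play. Then all these requests are answered, a contradiction. ∎

The main work is in the next lemma.

**Lemma 4.** *Let $a\ge4$ and $h\ge1$ be integers, and put*
$$A=2^a,\qquad I=(2A)^{h+1},\qquad \gamma_a=2^{-17}(a+5)^{-3}.$$
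*Let $n_0\ge I$ be sufficiently large in terms of $a$. Suppose that the integers $n_1,\dots,n_I$ satisfy*
$$n_i\ge 2^{2^{2^{n_{i-1}}}}\qquad\text{and}\qquad \mathrm{size}_f(n_i)\le\gamma_a\,h\,n_i^2\log n_i .$$
*Then Requester has a winning strategy of cost at most $12/A$.*

We first derive the theorem from it.

**Proof of Theorem 1.** Take $\epsilon$ from Lemma 3, and fix $a\ge4$ with $12/2^a\le\epsilon$. The hypotheses of Lemma 4 must then fail for every $h$.

(a) Suppose that $\mathrm{size}_f(n)\le Cn^2\log n$ for infinitely many $n$. Take $h\ge C/\gamma_a$ and choose $n_0,\dots,n_I$ among these lengths, large enough and far enough apart. The hypotheses hold, a contradiction.

(b) Let $\gamma=\gamma_a/(3(a+1))$. Suppose that $\mathrm{size}_f(n)<\gamma n^2\log n\cdot\log\log^* n$ for all large $n$. Take $h$ large and $n_0=I$, and define $n_i$ by equality in the recurrence. Then $\log^* n_i\le4I$, so
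$$\log\log^* n_i\le 2+(a+1)(h+1)\le3(a+1)h .$$
Again the hypotheses hold, a contradiction. ∎

We now turn to Lemma 4. The strategy consists of *rounds*, one for each length $n_i$ with $i\geq 1$. Each round consists of *stages*, and each stage uses a single value of $k$.

Fix $a$, and let $n$ be large in terms of $a$. Let $X\subseteq\{0,1\}^n$ satisfy $|X|\ge2^{n/2}$, and suppose that $|f(x)|\le D\le n^3$ for all $x\in X$. Put
$$r=\frac{n}{32(a+5)},\qquad g=\lceil5\log n\rceil .$$
A *level* is a multiple $k$ of $a$ in $[n/16,n/8]$. A *scale* is an integer power $w$ of $16A$ in $[n^{-1/4},n^{-1/8}]$. There are at least $n/(32a)$ levels and at least $(\log n)/(16(a+4))$ scales.

For a level $k$, and for $x\in X$ and $z\in\{0,1\}^k$, define
$$N_k(x)=\{p0^{k-|p|}: p\in f(x),\ k-a<|p|\le k\},\qquad \pi_k(z)=\Pr_{x\in X}[z\in N_k(x)] .$$
Given also a scale $w$, put
$$t=w2^k,\qquad\theta=16r/t .$$
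The number $t$ is a power of two, exponentially large in $n$. Call $z$ *heavy* if $\pi_k(z)>\theta$, and *light* if $\pi_k(z)\le\theta/(16A)$. The *load* of $z$ is
$$\lambda_{k,w}(z)=\begin{cases}0&\text{if $z$ is light,}\\ \min(\pi_k(z),\theta)&\text{otherwise.}\end{cases}$$
The load of a set is the sum of the loads of its elements.

For fixed $k$ and $z$, the thresholds $\theta$ of the different scales form a geometric progression with ratio $16A$. The scales with $\theta<\pi_k(z)$ give $z$ a total load of at most $2\pi_k(z)$. At most one other scale gives it a nonzero load. The intervals $(k-a,k]$ of different levels are disjoint, so
$$\sum_{k,w}\lambda_{k,w}(\{0,1\}^k)\le3\sum_k\mathbb E_{x\in X}|N_k(x)|\le3D. \tag{1}$$

In the next two lemmas, $k$ and $w$ are fixed and we drop the subscripts. Call a set $B\subseteq\{0,1\}^k$ *small* if $|B|\le At$ and $\lambda(B)\le r$.

**Lemma 5 (a common trap).** *Let $\mathcal B$ be a family of at most $2^{t/n^4}$ small sets. There is $T\subseteq\{0,1\}^k$ such that, for every $B\in\mathcal B$:*

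1. *$|T\cap B|\le t/4$;*
2. *at least $2^{n/4}$ strings $x\in X$ satisfy $N(x)\cap B\subseteq T$.*

*Proof.* Let $R$ contain each $k$-bit string independently with probability $\rho=1/(32A)$. Let $s=\lfloor t/(64n^3)\rfloor$. Choose $x_1,\dots,x_{4s}$ uniformly from $X$, independently of each other and of $R$. Put
$$T=\{\text{heavy strings}\}\cup R\cup N(x_1)\cup\dots\cup N(x_{4s}).$$
We show that a fixed small set $B$ violates one of the two conditions with probability $2^{-\Omega(t/n^3)}$. The lemma then follows from the union bound.

*Condition 1.* The set $B$ contains at most $r/\theta=t/16$ heavy strings. The sets $N(x_i)$ together contain at most $4sn^3\le t/16$ strings. The expectation of $|R\cap B|$ is at most $t/32$. By the Chernoff bound, $|R\cap B|\le t/8$ except with probability $2^{-\Omega(t)}$. The three bounds add up to $t/4$.

*Condition 2.* Let $E(x)$ be the set of elements of $N(x)\cap B$ that are not heavy. Counting light strings separately gives
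$$\mathbb E_{x\in X}|E(x)|\le\lambda(B)+|B|\cdot\frac{\theta}{16A}\le2r .$$
Hence $G=\{x\in X:|E(x)|\le4r\}$ contains at least half of $X$.

Except with probability $2^{-\Omega(s)}$, at least $s$ of the samples $x_i$ lie in $G$. Condition on this event. The first $s$ such samples $y_1,\dots,y_s$ are then independent, uniform in $G$, and independent of $R$. Put
$$E=E(y_1)\cup\dots\cup E(y_s),\qquad W=R\cup E\subseteq T .$$

Call a set $W_0$ *poor* if fewer than $2^{n/4}$ strings $x\in G$ satisfy $E(x)\subseteq W_0$. Since $T$ contains all heavy strings, Condition 2 holds whenever $W$ is not poor.

Fix $y_1,\dots,y_s$ and $W_0$. The event $W=W_0$ is impossible unless every $E(y_i)$ is contained in $W_0$. In that case its probability is
$$\Pr[R\setminus E=W_0\setminus E]=\rho^{-|E|}\Pr[R=W_0]\le\rho^{-4rs}\Pr[R=W_0].$$
By the choice of $r$, we have $\rho^{-4r}=2^{n/8}$. Averaging over the $y_i$ and summing over poor sets gives
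$$\Pr[W\text{ is poor}]\le\sum_{W_0\text{ poor}}\Pr[R=W_0]\left(\frac{2^{n/8}\,2^{n/4}}{|G|}\right)^{s}\le2^{(1-n/8)s}\le2^{-s}.\qquad∎$$

We denote a position of the game by its set $P$ of answers. Let $F_j(P)$ be the union of the $j$-bit strings that are disjoint from $P$. This is the space still usable by answers of length at most $j$. It can only shrink when $P$ grows or $j$ decreases.

**Lemma 6 (one stage).** *Let $Z\subseteq\{0,1\}^k$, and let $P$ be a position in which at most $2^{n/8}$ strings of $X$ have been requested. At cost at most $w$, Requester can either win or reach a position $P'$ for which*
$$\Delta=F_k(P)\setminus F_{k-g}(P'),$$
*viewed as a set of $k$-bit strings, satisfies at least one of the following:*

$$\text{(i) }\ \mu(\Delta)\ge Aw/4,\qquad\text{(ii) }\ \mu(\Delta\cap Z)\ge w/4,\qquad\text{(iii) }\ \lambda(\Delta\setminus Z)>r .$$

*Proof.* During the stage, let $P'$ be the current position. Define $\Delta$ as above, and put $B=\Delta\setminus Z$. The set $B$ only grows. It is determined by $F_{k-g}(P')$, and $2^{k-g}\le t/n^4$, so it has at most $2^{t/n^4}$ possible values. Apply Lemma 5 to those values that are small, obtaining $T$.

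As long as $B$ is small and fewer than $t$ requests have been made in this stage, Requester picks a new $x\in X$ with $N(x)\cap B\subseteq T$ and requests $(x,k)$. Such an $x$ exists because $2^{n/8}+t<2^{n/4}$. The cost is at most $t2^{-k}=w$.

Suppose that Matcher answers every request. If the final $B$ is not small, then (i) or (iii) holds. So assume that it is small, in which case $t$ requests were made.

Each answer $p$ of this stage is contained in $F_k(P)$, and, once given, it is contained in $\Delta$. The answers are disjoint, so the padded strings $z=p0^{k-|p|}$ are distinct. Assign each answer to the first of the following classes that applies.

1. *$|p|\le k-a$.* If there are at least $t/4$ such answers, then (i) holds.
2. *$z\in Z$.* If there are at least $t/4$ such answers, then (ii) holds.
3. *$z\in B$ at the time of the request.* Then $z\in N(x)\cap B\subseteq T$, and $z$ belongs to the final $B$. By Lemma 5, there are at most $t/4$ such answers.
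4. *All other answers.* Here $z\notin\Delta$ at the time of the request. So the $(k-g)$-bit prefix of $z$ is disjoint from all previous answers, but it meets $p$. This happens at most $2^{k-g}\le t/4$ times.

The first two classes therefore contain at least $t/2$ answers together, so (i) or (ii) holds. ∎

**Lemma 7 (one round).** *Let $a,h,A,I,\gamma_a$ be as in Lemma 4. Let $m\ge I$ be sufficiently large in terms of $a$, let $n\ge2^{2^{2^m}}$, and suppose that $\mathrm{size}_f(n)\le\gamma_ahn^2\log n$. Let $P$ be a position in which no $n$-bit string has been requested. Then there is $v\in[1/I,\,1/(2A)]$ such that, at cost at most $8v$, Requester can either win or reach a position $P'$ with*
$$\mu\big(F_n(P)\setminus F_m(P')\big)\ge Av .$$

*Proof.* Let $D=\gamma_ahn^2\log n$, which is at most $n^3$. Let $X$ consist of the $n$-bit strings with $|f(x)|\le D$.

*Choosing the scale and the levels.* By (1), averaging over scales, and Markov's inequality, there is a scale $w$ for which at least half of the levels $k$ satisfy
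$$\lambda_{k,w}(\{0,1\}^k)\le6D\cdot\frac{32a}{n}\cdot\frac{16(a+4)}{\log n}\le hr .$$
For such a level $k$ and for $q\in\{0,1\}^m$, let $\Lambda_k(q)$ be the load of the set of $k$-bit extensions of $q$, rounded up to a multiple of $r2^{-m}$. Then $\sum_q\Lambda_k(q)\le(h+1)r$. The number of possible functions $\Lambda_k$ is therefore at most
$$\big((h+1)2^m+1\big)^{2^m}\le2^{2m2^m}\le n^{1/4}.$$
So at least $n^{3/4}/(64a)$ levels have the same function, which we call $\Lambda$. Keeping every $g$-th of them gives at least $\sqrt n$ levels $k_1>k_2>\cdots$ with $k_{j+1}\le k_j-g$. All of them satisfy $k_j-g\ge m$.

*Choosing $Z$ and $v$.* For $S\subseteq\{0,1\}^m$, write
$$\Lambda(S)=\sum_{q\in S}\Lambda(q),\qquad\phi(S)=\mu(S\cap F_n(P)).$$
Start with $Z=\emptyset$ and $v=1/I$. While some $S$ satisfies $\phi(S)\le Av$ and $\Lambda(S\setminus Z)>r$, replace $Z$ by $Z\cup S$ and $v$ by $2Av$.

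Each step preserves $\phi(Z)\le v$ and increases $\Lambda(Z)$ by more than $r$. So there are at most $h$ steps. At the end, $1/I\le v\le1/(2A)$ and
$$\phi(Z)\le v,\qquad\qquad \Lambda(S\setminus Z)>r\ \Longrightarrow\ \phi(S)>Av. \tag{2}$$

*Playing the stages.* Both $v$ and $w$ are powers of two, and $w\le n^{-1/8}\le v$. Thus $8v/w$ is an integer, and it is at most $n^{1/4}$. Requester plays $8v/w$ stages, at levels $k_1,k_2,\dots$ in this order. Each uses the scale $w$ and the set $Z$, viewed as a set of $k_j$-bit strings. The total cost is at most $8v\le1$. Hence at most $2^{n/8}$ requests are made, as Lemma 6 requires.

Suppose that Matcher survives. Let $P_j$ be the position after stage $j$, and let $P'$ be the final position. We have
$$F_n(P)\supseteq F_{k_1}(P)\supseteq F_{k_1-g}(P_1)\supseteq F_{k_2}(P_1)\supseteq F_{k_2-g}(P_2)\supseteq\dots\supseteq F_m(P').$$
So the sets $\Delta$ of the different stages are disjoint subsets of $F_n(P)\setminus F_m(P')$.

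Suppose that some stage ends with (iii). Let $S$ be the set of $m$-bit prefixes of the strings in its set $\Delta$. Then $\Lambda(S\setminus Z)>r$, so $\phi(S)>Av$ by (2). The set $F_m(P')$ is a union of $m$-bit strings and is disjoint from $\Delta$, so it is disjoint from $S$. Therefore $\mu(F_n(P)\setminus F_m(P'))\ge\phi(S)>Av$.

Otherwise, every stage ends with (i) or (ii). Since $\phi(Z)\le v$, at most $4v/w$ stages end with (ii). So at least $4v/w$ stages end with (i), and their sets $\Delta$ have total measure at least $Av$. ∎

**Proof of Lemma 4.** Requester plays rounds with
$$(n,m)=(n_I,n_{I-1}),\ (n_{I-1},n_{I-2}),\ \dots,\ (n_1,n_0).$$
The set $F_m(P')$ at the end of one round is the set $F_n(P)$ at the start of the next. So the sets $F_n(P)\setminus F_m(P')$ of the completed rounds are disjoint, and the values $v$ of these rounds sum to at most $1/A$.

Each $v$ is at least $1/I$, so the $I$ rounds cannot all be completed, and Requester wins. The completed rounds cost at most $8/A$. The last round costs at most $8/(2A)$. The total is at most $12/A$. ∎

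**Note.** Randomness does not avoid these bounds, by the argument of [BZ14, Theorem 5.1]. Suppose that a probabilistic algorithm always halts, outputs at most $T(n)$ strings, and includes a program for $x$ of length at most $K_U(x)+c$ with probability at least $1/2$, where $c$ is constant. By the coding theorem, $x$ has only $O(1)$ such programs. So one of them is output with probability at least some rational constant $\eta>0$. The strings output with probability at least $\eta$ form a computable list of size at most $T(n)/\eta$. Hence $T(n)$ obeys both bounds of Theorem 1.

## 3 The proof of the upper bound

Fix a standard prefix-free machine $U$ and write $K=K_U$. Conditional complexity $K(\cdot\mid\cdot)$ refers to a fixed optimal conditional prefix-free machine. Integers and tuples are identified with strings in the usual way.

**Definition.** A bipartite graph is an *$(M,M')$-expander* if any $M$ left nodes together have at least $M'$ neighbors.

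**Theorem 8 ([BMVZ13], [Teu14], [Zim14]).** *There are families $(H_m)_{m\ge1}$ of $(2^m,2^m)$-expanders, with $\mathrm{LEFT}(H_m)=\{0,1\}^*$ and $\mathrm{RIGHT}(H_m)=\{0,1\}^{m+12}$, of each of the following kinds.*

*(a) The list of neighbors of $x$ is computable from $x$ and $m$, and has size $O(|x|+m)$.*

*(b) For any fixed $\delta>0$, this list is computable in time $\mathrm{poly}(|x|+m)$, and has size $O((|x|+m)^{5+\delta})$.*

Part (a) is [BMVZ13, Lemma 3.6]. Part (b) is [Teu14, Lemma 5 and Section 6]; see also Lemma 4 and the closing note of [Zim14]. We have made two changes of format. The original graphs omit short left nodes, so we replace $x$ by the string $x10\ldots0$ of length $\max(|x|+1,m+3)$. In (b), the original right nodes have $m+1$ bits, and we pad them with zeros.

The next lemma provides the regions. It encodes a number $j$ by strings of a fixed length, using a fraction of about $2^{-K(j\mid\sigma)}$ of them.

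**Lemma 9.** *Let $N\ge2^{16}$ be a power of two. Call a pair of integers $(j,e)$ a label if $0\le j<N$ and $0\le e\le3\log N$. There are sets $Y_N(j,e)\subseteq\{0,1\}^{8\log N}$, and a label-valued function $\mathrm{own}_N(u,\sigma)$ that is partial computable in $N,u,\sigma$, such that for every label $(j,e)$:*

1. *$Y_N(j,e)$ is the image of $\{0,1\}^{8\log N-e-16}$ under an injection that is computable, uniformly in $N,j,e$, in time $\mathrm{poly}(\log N)$.*
2. *If $K(j\mid\sigma)\le e$, then $\mathrm{own}_N(u,\sigma)$ is defined for all $u\in Y_N(j,e)$. It equals $(j,e)$ for all but at most a fraction $2^{-15}$ of them.*

The proof comes after that of the theorem.

**Proof of Theorem 2.** Fix one of the families in Theorem 8.

*Grouping the lengths.* Define
$$\tau_1=2^{16},\quad\tau_{i+1}=2^{\tau_i/32},\qquad\qquad\nu_1=1,\quad\nu_{s+1}=\tau_{\nu_s}.$$
For $k\ge\tau_1$, define $i=i(k)$ and $s=s(k)$ by $\tau_i\le k<\tau_{i+1}$ and $\nu_s\le i<\nu_{s+1}$. Then
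$$8\log\tau_{i+1}\le k/4,\qquad\nu_{s+1}\le k. \tag{3}$$
By induction, $\tau_i$ is at least $512$ times a tower of $i$ twos. Hence $i\le\log^*k$ and $\log^*\nu_{s+1}\ge\nu_s$. The latter inequality and (3) give $s\le\log^{**}k$.

We use three integer constants $c_0$, $b$ and $k_0$, chosen sufficiently large in this order. A *profile* is a tuple of nonnegative integers $\sigma=(s,e_0,i,e_1,k,e_2)$ such that $k\ge k_0$, $i=i(k)$, $s=s(k)$ and
$$e_0\le2\log s+c_0,\qquad e_1\le2\log i+c_0,\qquad e_2\le2\log k+c_0 .$$
We write $\sigma_0=(s,e_0)$ and $\sigma_1=(s,e_0,i,e_1)$.

For a string $x$ with $K(x)\ge k_0$, the *profile of $x$* is given by
$$k=K(x),\qquad e_0=K(s),\qquad e_1=K(i\mid\sigma_0),\qquad e_2=K(k\mid\sigma_1).$$
The chain rule states that, for every condition $\omega$,
$$K(y,z\mid\omega)=K(y\mid\omega)+K\big(z\mid\omega,y,K(y\mid\omega)\big)+O(1).$$
Three applications give $K(s,i,k,x)=e_0+e_1+e_2+K(x\mid\sigma)+O(1)$. A shortest program for $x$ determines $k$, and hence $i$ and $s$, so $K(s,i,k,x)\le k+O(1)$. For large $c_0$, the profile of $x$ is therefore indeed a profile, and
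$$K(x\mid\sigma)\le k+c_0-e_0-e_1-e_2. \tag{4}$$
We also take $c_0$ large enough that $K(x)\le2|x|+c_0$ for all $x$.

*The graph of a profile.* For a profile $\sigma$, put
$$\ell=k+c_0+14-e_0-e_1-e_2,\qquad m=\ell-12-b .$$
Let $G_\sigma$ be obtained from $H_m$ by replacing every right node with its $2^b$ extensions by $b$ bits. It is a $(2^m,2^{\ell-12})$-expander with right side $\{0,1\}^\ell$.

Cut a right node into three pieces, the first two of lengths
$$8\log\nu_{s+1}-e_1-16\qquad\text{and}\qquad8\log\tau_{i+1}-e_2-16 .$$
Apply the injections of Lemma 9 to these two pieces. This renames the node as a string $u_1u_2y$, where
$$u_1\in Y_{\nu_{s+1}}(i,e_1),\qquad u_2\in Y_{\tau_{i+1}}(k,e_2),\qquad|u_1u_2y|=k+c_0+46-e_0 .$$
All this is well defined for large $k_0$: we have $m\ge1$, both pairs are labels, and the pieces fit by (3).

*The matching procedure for $\sigma$.* Call a right node $u_1u_2y$ *usable* if
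$$\mathrm{own}_{\nu_{s+1}}(u_1,\sigma_0)=(i,e_1)\qquad\text{and}\qquad\mathrm{own}_{\tau_{i+1}}(u_2,\sigma_1)=(k,e_2).$$
The procedure first computes both values for every right node. If one of these computations diverges, nothing is ever matched. Otherwise, it enumerates without repetition the strings $x'$ with $K(x'\mid\sigma)\le\ell-14$. Each is matched to its first usable neighbor that is still unmatched, and is discarded if there is none. The procedure is uniform in $\sigma$ and $b$.

*Every $x$ with $K(x)\ge k_0$ is matched by the procedure for its own profile.* For this profile, Lemma 9 shows that the initial computations halt and that at most $2^{\ell-14}$ right nodes are unusable. By (4), $x$ is enumerated. By Kraft's inequality, at most $2^{\ell-14}$ strings are enumerated in all.

Every neighbor of a discarded string is unusable or matched. So the discarded strings have at most $2^{\ell-13}$ neighbors altogether. By expansion, fewer than $2^m$ strings are discarded.

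Suppose that $x$ is one of them. Describe $x$ by concatenating:

- a self-delimiting code of $b$;
- shortest programs for $s$, for $i$ given $\sigma_0$, and for $k$ given $\sigma_1$;
- the index of $x$ among the discarded strings, written with exactly $m$ bits.

A prefix-free machine can read this description. The lengths of the three programs are $e_0,e_1,e_2$, so each program supplies the condition needed for the next. After them, $\sigma$ and $m$ are known. Therefore
$$K(x)\le2\log b+e_0+e_1+e_2+m+O(1)=k+c_0-b+2\log b+O(1),$$
where the constant depends on neither $b$ nor $k_0$. For large $b$ this contradicts $K(x)=k$. So $x$ is matched.

*The decompressor.* The machine $V$ acts on input $p$ as follows. It diverges if any step fails.

> 1. Find a prefix $u_0$ of $p$ on which $U$ halts. Put $s=U(u_0)$ and $e_0=|u_0|$.
> 2. Let $u_1$ be the next $8\log\nu_{s+1}$ bits. Compute $(i,e_1)=\mathrm{own}_{\nu_{s+1}}(u_1,\sigma_0)$.
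> 3. Let $u_2$ be the next $8\log\tau_{i+1}$ bits. Compute $(k,e_2)=\mathrm{own}_{\tau_{i+1}}(u_2,\sigma_1)$.
> 4. Check that $\sigma=(s,e_0,i,e_1,k,e_2)$ is a profile and that $|p|=k+c_0+46$. Write $p=u_0u_1u_2y$.
> 5. Run the matching procedure for $\sigma$, and output the string matched to $u_1u_2y$.

If one halting input is a prefix of another, then they have the same $u_0$, $u_1$ and $u_2$, and hence the same length. So $V$ is prefix-free.

Suppose that $x$ is matched to $u_1u_2y$ by the procedure for its own profile, and let $u_0$ be a shortest program for $s$. The node $u_1u_2y$ is usable, so steps 1–3 recover this profile. Hence $V(u_0u_1u_2y)=x$, and this program has length $K(x)+c_0+46$.

*The list.* Let $|x|=n$, and let $\mathrm{tr}$ be the translator from $V$ to $U$. Put $\mathrm{tr}(u_0u_1u_2y)$ into $f(x)$ for every profile $\sigma$ with $k\le2n+c_0$, every $u_0\in\{0,1\}^{e_0}$, and every neighbor $u_1u_2y$ of $x$ in $G_\sigma$. Also include all strings of length less than $k_0$, which covers the case $K(x)<k_0$. Then $f(x)$ contains a $U$-program for $x$ of length at most $K(x)+O(1)$.

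There are $O(n)$ values of $k$. For each, there are $O(\log n)$ values of $e_2$, $O(\log\log^*n)$ values of $e_1$, and $O(s^2)=O((\log^{**}n)^2)$ pairs $(e_0,u_0)$. Thus
$$|f(x)|=O\big(d\cdot n\log n\cdot\log\log^*n\cdot(\log^{**}n)^2\big),$$
where $d$ bounds the degree of $x$ in the graphs $H_m$ used, all of which have $m=O(n)$.

Theorem 8(a) gives $d=O(n)$, which proves part (a). For part (b), use Theorem 8(b) with $\delta/2$. Computing the list requires only the neighbor lists, the injections of Lemma 9 and the translator. By (3), all numbers involved have $O(n)$ bits. The running time is therefore polynomial. ∎

**Proof of Lemma 9.** Put $L=4\log N$, and identify $\{0,1\}^L$ with the field of $2^L$ elements. This field can be constructed deterministically in time $\mathrm{poly}(L)$ [Sho90]. To the label $(j,e)$, assign the element $\xi$ whose bits are the binary expansion of $j+Ne$. Different labels get different elements. Define
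$$Y_N(j,e)=\{(\alpha,\beta):\ \beta+\xi\alpha\text{ begins with }e+16\text{ zeros}\}.$$
We have $e+16\le L$, and the required injection is $(\alpha,z)\mapsto(\alpha,\ 0^{e+16}z+\xi\alpha)$.

For $\xi\ne\xi'$, the map $(\alpha,\beta)\mapsto(\beta+\xi\alpha,\ \beta+\xi'\alpha)$ is a bijection. So, for different labels, $Y_N(j',e')$ covers exactly a fraction $2^{-e'-16}$ of $Y_N(j,e)$.

To compute $\mathrm{own}_N(u,\sigma)$, enumerate the labels $(j',e')$ with $K(j'\mid\sigma)\le e'$, and output the first whose set contains $u$. If $K(j\mid\sigma)\le e$, this halts for every $u\in Y_N(j,e)$. The fraction of these strings that receive another label is at most
$$\sum_{j'}\ \sum_{e'\ge K(j'\mid\sigma)}2^{-e'-16}\le2^{-15}\sum_{j'}2^{-K(j'\mid\sigma)}\le2^{-15}.\qquad∎$$

## References

Statement numbers refer to the arXiv versions.

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

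[ARS10] M. Andreev, I. Razenshteyn, A. Shen. Not every domain of a plain decompressor contains the domain of a prefix-free one. arXiv:1001.4462, 2010.

[BMVZ13] B. Bauwens, A. Makhlin, N. Vereshchagin, M. Zimand. Short lists with short programs in short time. *IEEE Conference on Computational Complexity*, 2013. arXiv:1301.1547.

[BZ14] B. Bauwens, M. Zimand. Linear list-approximation for short programs (or the power of a few random bits). *IEEE Conference on Computational Complexity*, 2014. arXiv:1311.7278.

[DH10] R. Downey, D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[MRS11] D. Musatov, A. Romashchenko, A. Shen. Variations on Muchnik's conditional complexity theorem. *Theory of Computing Systems* 49, 2011.

[Rob71] J. M. Robson. An estimate of the store size necessary for dynamic storage allocation. *Journal of the ACM* 18, 1971.

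[RT00] J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics* 13, 2000.

[Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54, 1990.

[Teu14] J. Teutsch. Short lists for shortest descriptions in short time. *Computational Complexity* 23, 2014. arXiv:1212.6104.

[Zim14] M. Zimand. Short lists with short programs in short time – a short proof. *Computability in Europe*, 2014. arXiv:1302.1109.
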